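# Sparse Noises Determine the Sample Complexity of Sign-Perturbed Sums and of Distribution-Free Confidence Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples are needed to build informative confidence regions in linear regression, when the noise terms are only known to be independent and symmetric. For $d$ parameters and confidence probability $1-e^{-\ell}$, where $3\le \ell\le d$, reaching the Gaussian diameter up to a constant factor takes $d+\Theta(\ell\ln(ed/\ell))$ samples. The lower bound holds for every method and every choice of regressors. The Sign-Perturbed Sums (SPS) method attains it, given enough perturbations, whereas earlier analyses required order $d\ln d$ samples. For arbitrary regressors, we show that the worst-case size of SPS regions, and the best such size that any method can guarantee, are both governed by the share of the excitation that survives the deletion of $\Theta(\ell)$ samples. The main tool is a new inequality: a quadratic form that is nonnegative on $s$-sparse vectors is negative at a vector of independent symmetric variables with probability at most $\exp(-(\sqrt s-1)^2/2)$. The leading term of this exponent is optimal.

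**Keywords:** linear regression, sample complexity, confidence regions, distribution-free methods, random quadratic forms

## 1 Introduction

An identified model is of limited use without a statement about its uncertainty. The classical confidence ellipsoids [1] are justified either asymptotically or by Gaussian noise. Finite-sample methods, such as Leave-out Sign-dominant Correlation Regions [2] and *Sign-Perturbed Sums* (SPS) [3], need neither. In linear regression, SPS has exactly the prescribed coverage whenever the noise terms are independent and symmetric about zero.

Coverage alone does not make a region informative. The asymptotic size of SPS regions was studied in [4], and their boundedness in [5]. Szentpéteri and Csáji [6] gave the first finite-sample diameter bound for general linear regression. It assumes subgaussian noise and three excitation conditions, and at best it applies from order $d^2\ln d$ samples, where $d$ is the number of parameters. They extended it to outer ellipsoids [7] and later lowered the requirement to order $d\ln d$ [8].

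These analyses compare the reference sum with one perturbed sum at a time. Such a comparison defines an unbounded set whenever the sample size $n$ is below $2d$ [5]. They establish the rate $1/\sqrt n$, but leave three questions open: how many samples SPS really needs, which property of the regressors matters, and whether another distribution-free method could do with less.

All three answers follow from one fact. If a ratio of quadratic forms stays below a threshold on all vectors with about $2\ln(1/\eta)$ nonzero entries, then under any independent symmetric noise it stays below *the same threshold* with probability at least $1-\eta$.

Related bounds are classical for the one-sample statistics of Student and Hotelling [9, 10]. In regression, size-controlling critical values have been studied for heteroscedastic Gaussian noise [11], and the robustness of the $F$-test for random regressors [12]. The closest result is the theorem of Krahmer and Ward [13], which passes from sparse vectors to randomly signed ones. It needs a two-sided near-isometry and multiplies the distortion by four, so it does not apply to general regressors.

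The *main contributions* of the paper are the following.

1. We prove the passage from sparse vectors to symmetric noises for every quadratic form, with no loss in the threshold and with the optimal leading exponent (Theorem 2).
2. We bound SPS regions for arbitrary regressors and arbitrary data (Theorem 3). A converse of the same form holds for every distribution-free method (Theorem 4).
3. We determine the optimal number of samples in excess of $d$ up to an absolute constant, jointly in the dimension, the confidence and the accuracy, and show that SPS attains it (Theorem 5).

Section 2 fixes the setting and Section 3 recalls SPS. Section 4 contains the results and their proofs, with the lemmas proved in the appendices. Section 5 gives examples, and Section 6 concludes.

## 2 Problem Setting

### 2.1 Data Generation

We observe
$$Y_t=\varphi_t^{\mathrm T}\theta^*+W_t,\qquad t\in[n]\doteq\{1,\dots,n\},$$
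where the regressors $\varphi_t\in\mathbb R^d$ are deterministic and $\theta^*$ is unknown. Random regressors that are independent of the noise are covered by conditioning. In vector form, $y=\Phi\theta^*+w$. We write
$$R\doteq\Phi^{\mathrm T}\Phi,\qquad P\doteq\Phi R^{-1}\Phi^{\mathrm T},\qquad N\doteq I-P,\qquad \varepsilon(\theta)\doteq y-\Phi\theta .$$
The least squares estimate is $\hat\theta\doteq R^{-1}\Phi^{\mathrm T}y$, and its residual is $\hat\varepsilon\doteq Ny=Nw$. Distances and diameters are measured in the norm $\|\theta\|_R\doteq\|\Phi\theta\|$. For every $\theta$,
$$\|P\varepsilon(\theta)\|=\|\theta-\hat\theta\|_R,\qquad N\varepsilon(\theta)=\hat\varepsilon .$$
We compare confidence regions with the ellipsoids
$$\mathcal E(c)\doteq\{\theta:\|\theta-\hat\theta\|_R^2\le c\,\|\hat\varepsilon\|^2\}.$$
The classical $F$-ellipsoid is of this form, with $c$ equal to $d/(n-d)$ times an $F$-quantile.

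### 2.2 Assumptions

**A1.** *The variables $W_1,\dots,W_n$ are independent, and each is symmetric about zero.*

**A2.** *The matrix $R$ is nonsingular.*

A1 allows atoms and infinite moments. A2 is assumed throughout.

A vector is *$s$-sparse* if it has at most $s$ nonzero entries. The regressors enter our bounds only through
$$\gamma_s\doteq\min\{\|Nx\|^2:\ \|x\|=1,\ x\text{ is }s\text{-sparse}\},\qquad c_s\doteq\frac{1-\gamma_s}{\gamma_s}\in(0,\infty].$$
Thus $c_s$ is the largest value of $\|Px\|^2/\|Nx\|^2$ over nonzero $s$-sparse vectors. Equivalently, $\gamma_s$ is the largest $\gamma$ such that
$$\sum_{t\notin T}\varphi_t\varphi_t^{\mathrm T}\succeq\gamma R\qquad\text{whenever }|T|\le s. \tag{1}$$
Indeed, let $Q_T$ consist of the rows of $\Phi R^{-1/2}$ indexed by $T$. The submatrix $P_{TT}=Q_TQ_T^{\mathrm T}$ has the same largest eigenvalue as $Q_T^{\mathrm T}Q_T$. So $\gamma_s$ is the share of the excitation that survives the deletion of any $s$ samples.

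### 2.3 Validity and Accuracy

Fix a rational confidence probability $p\in(0,1)$, and put $\eta\doteq1-p$ and $\ell\doteq\ln(1/\eta)$. A *method* is a possibly randomized map $y\mapsto\mathcal C(y)\subseteq\mathbb R^d$, which may depend on $\Phi$. We assume that the events considered below are measurable.

A method is *distribution-free* if $\mathbb P(\theta^*\in\mathcal C(y))\ge p$ for every $\theta^*$ and every noise satisfying A1. It is *$L$-accurate* if
$$\mathbb P\big(\operatorname{diam}\mathcal C(y)\le L\sigma\sqrt d\,\big)\ge 3/4$$
for every $\theta^*$, every $\sigma>0$, and every noise satisfying A1 with $\frac1n\sum_t\mathbb E W_t^2\le\sigma^2$.

The benchmark $\sigma\sqrt d$ is the root mean square error of $\hat\theta$ under i.i.d. noise of variance $\sigma^2$. The *sample complexity* is the least $n$ for which some regressors admit a method with both properties.

## 3 The Sign-Perturbed Sums Algorithm

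We use the algorithm of [3] without modification.

**Initialization.** Choose integers $m>q>0$ with $q/m=\eta$. Draw independent uniform signs $\alpha_{i,t}$ for $i\in[m-1]$ and $t\in[n]$. Put $D_0\doteq I$ and $D_i\doteq\operatorname{diag}(\alpha_{i,1},\dots,\alpha_{i,n})$. Draw a uniform permutation of $\{0,\dots,m-1\}$ for breaking ties.

**Indicator.** Given $\theta$, compute the sums $S_i(\theta)\doteq(nR)^{-1/2}\Phi^{\mathrm T}D_i\varepsilon(\theta)$ and rank them by norm. Accept $\theta$ if at least $q$ perturbed sums rank above $S_0(\theta)$.

The accepted parameters form the region $\mathcal C_{p,n}$.

**Theorem 1** ([3]). *Under A1 and A2, $\mathbb P(\theta^*\in\mathcal C_{p,n})=p$.*

Since $n\|S_i(\theta)\|^2=\|PD_i\varepsilon(\theta)\|^2$, every $\theta\in\mathcal C_{p,n}$ satisfies
$$\|PD_i\varepsilon(\theta)\|\ge\|P\varepsilon(\theta)\|\qquad\text{for at least }q\text{ indices }i\in[m-1]. \tag{2}$$
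Increasing $q$ and $m$ in proportion keeps the coverage and requires no additional data.

## 4 Sample Complexity of SPS

### 4.1 Quadratic Forms of Symmetric Noises

Following [14], we call a symmetric matrix $M$ *$s$-locally positive semidefinite* ($s$-locally PSD) if $x^{\mathrm T}Mx\ge0$ for every $s$-sparse $x$. This property is preserved under sums, and under $M\mapsto AMA$ for diagonal $A$.

**Theorem 2.** *Let $s\ge1$ be an integer and let $M\in\mathbb R^{n\times n}$ be $s$-locally PSD. Under A1,*
$$\mathbb P(w^{\mathrm T}Mw<0)\le\psi(s)\doteq\exp\!\Big(-\tfrac12(\sqrt s-1)^2\Big).$$

The bound depends neither on $n$ nor on any norm of $M$. Its leading exponent $s/2$ cannot be improved. The matrix $sI-\mathbf 1\mathbf 1^{\mathrm T}$ is $s$-locally PSD, and for uniform signs the probability tends to $\mathbb P(\chi_1^2>s)=e^{-s/2-O(\ln s)}$ as $n\to\infty$.

**Corollary 1.** *Let $A,B\succeq0$. Let $c_s(A,B)\in[0,\infty]$ be the infimum of those $c\ge 0$ for which $cA-B$ is $s$-locally PSD. Let $c^*$ be the infimum of those $c\ge0$ for which $\mathbb P(w^{\mathrm T}Bw>c\,w^{\mathrm T}Aw)\le\eta$ for every noise satisfying A1. Then*
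$$c_{\lceil\log_2(1/\eta)\rceil}(A,B)\ \le\ c^*\ \le\ c_{\lceil(1+\sqrt{2\ell})^2\rceil}(A,B).$$

*Proof.* The upper bound is Theorem 2 with $M=cA-B$. For the lower bound, let $s=\lceil\log_2(1/\eta)\rceil$ and $c<c_s(A,B)$. Take an $s$-sparse $x$ with $x^{\mathrm T}Bx>c\,x^{\mathrm T}Ax$, and obtain $w$ by giving its entries independent uniform signs. Then $w=\pm x$ with probability at least $2^{1-s}>\eta$. ∎

The $F$-statistic and the squares of the usual heteroscedasticity-robust $t$-statistics are such ratios of quadratic forms. For any regressors, their smallest distribution-free 95% critical value therefore lies between their maxima over 5-sparse and over 12-sparse noise vectors.

**Remark 1.** Suppose $(1-\delta)\|x\|^2\le\|Hx\|^2\le(1+\delta)\|x\|^2$ for all $s$-sparse $x$. By Theorem 2, each of these inequalities holds with probability at least $1-\psi(s)$ for any fixed vector whose entries are given independent uniform signs. For failure probability $\eta\to0$, order $s=(2+o(1))\ell$ thus gives distortion $\delta$. In comparison, [13, Theorem 3.1] uses order $40\ln(4/\eta)$ and gives distortion $4\delta$.

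**Proof of Theorem 2.** We first show that a uniform point of a large set of sign vectors is close to an isotropic vector, after a rescaling of its coordinates. We then show that this is impossible if $M$ is negative on the set. Building a coupling one coordinate at a time from the chain rule is an idea from transportation inequalities [15].

*Step i)* By A1, $w$ has the law of $\operatorname{diag}(w)\alpha$, where $\alpha$ is an independent vector of uniform signs. Conditionally on $w$, the matrix $\operatorname{diag}(w)M\operatorname{diag}(w)$ is $s$-locally PSD. It therefore suffices to treat uniform signs.

Let $\mathcal B\doteq\{\alpha\in\{\pm1\}^n:\alpha^{\mathrm T}M\alpha<0\}$. We may assume that $\mathcal B$ is nonempty. Let $\xi$ be uniform on $\mathcal B$, and put $\bar\xi_t\doteq\mathbb E[\xi_t\mid\xi_1,\dots,\xi_{t-1}]$. A sign with mean $\mu$ has entropy at most $\ln2-\mu^2/2$. The chain rule for entropy gives $\ln|\mathcal B|\le n\ln2-\frac12\sum_t\mathbb E\bar\xi_t^{\,2}$, that is,
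$$2^{-n}|\mathcal B|\le\exp\Big(-\tfrac12\sum_t\mathbb E\bar\xi_t^{\,2}\Big). \tag{3}$$

*Step ii)* The innovations $\xi_t-\bar\xi_t$ are martingale differences, and
$$\mathbb E(\xi_t-\bar\xi_t)^2=\mathbb E\,\xi_t(\xi_t-\bar\xi_t)=1-\mathbb E\bar\xi_t^{\,2}\doteq v_t .$$
Fix $\tau>0$, and define $a_t>0$ and $g_t$ as follows.

- If $v_t>0$, let $a_t=\sqrt{v_t}$ and $g_t=(\xi_t-\bar\xi_t)/a_t$. Then $\mathbb E(a_t\xi_t-g_t)^2=1-v_t=\mathbb E\bar\xi_t^{\,2}$.
- If $v_t=0$, let $a_t=\tau$ and let $g_t$ be a new independent uniform sign. Then $\mathbb E(a_t\xi_t-g_t)^2=\mathbb E\bar\xi_t^{\,2}+\tau^2$.

With $A\doteq\operatorname{diag}(a_t)$ and $\zeta\doteq A\xi$, we obtain
$$\mathbb E\,gg^{\mathrm T}=I,\qquad \mathbb E\|\zeta-g\|^2\le\sum_t\mathbb E\bar\xi_t^{\,2}+n\tau^2. \tag{4}$$

*Step iii)* We need the following lemma, which is proved in Appendix A.

**Lemma 1.** *Let $M'$ be $s$-locally PSD. If square-integrable random vectors $\zeta$ and $g$ satisfy $\mathbb E\,\zeta^{\mathrm T}M'\zeta<0$ and $\mathbb E\,gg^{\mathrm T}=I$, then $\mathbb E\|\zeta-g\|^2\ge(\sqrt s-1)^2$.*

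The lemma applies to $M'=A^{-1}MA^{-1}$, because $\zeta^{\mathrm T}M'\zeta=\xi^{\mathrm T}M\xi<0$. Letting $\tau\to0$ in (4) gives $\sum_t\mathbb E\bar\xi_t^{\,2}\ge(\sqrt s-1)^2$. Now (3) completes the proof. ∎

### 4.2 Arbitrary Regressors

Define
$$s_-\doteq\lfloor\log_2(1/\eta)\rfloor,\qquad s_+\doteq\Big\lceil\big(1+\sqrt{2\ln(40/\eta)}\,\big)^2\Big\rceil .$$
Then $s_+\ge14$ and $\psi(s_+)\le\eta/40$.

**Theorem 3.** *Let $s=s_+$ and $0<\nu\le1$. Assume that $\gamma_s>0$ and*
$$q\ge\frac{108\,s\ln(d+1)}{\nu^2\gamma_s}. \tag{5}$$

*(a) For every $y\in\mathbb R^n$, with probability at least $1-e^{-q}$ over the random signs,*
$$\mathcal C_{p,n}\subseteq\mathcal E\big((1+\nu)\,c_s\big).$$

*(b) Assume A1 and $\mathbb E e^{\lambda W_t}\le e^{\lambda^2\sigma^2/2}$ for all $t$ and $\lambda\in\mathbb R$. For $0<\delta<1$, with probability at least $1-\delta-e^{-q/2}$,*
$$\sup_{\theta\in\mathcal C_{p,n}}\|\theta-\hat\theta\|_R^2\le\frac{16\sigma^2}{\gamma_s}\Big(\min\{d,n-d\}+2\ln\frac2{\eta\delta}\Big).$$

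Part (a) assumes nothing about the noise. It has a converse for each regressor matrix.

**Theorem 4.** *Let $\eta\le1/2$ and $0\le c<\infty$. If a distribution-free method satisfies $\mathbb P(\mathcal C(y)\subseteq\mathcal E(c))>1/2$ for every fixed $y$, then $c\ge c_{s_-}$.*

*Proof.* Suppose $c<c_{s_-}$, and take an $s_-$-sparse $x$ with $\|Px\|^2>c\|Nx\|^2$. Let $\theta^*=0$, and obtain $w$ by giving the entries of $x$ independent uniform signs. With probability at least $2^{1-s_-}\ge2\eta$ we have $y=\pm x$, and then $0\notin\mathcal E(c)$. So the method misses $\theta^*$ with probability greater than $\eta$, a contradiction. ∎

In the worst case over the data, SPS thus achieves $(1+\nu)c_{s_+}$, and no method achieves less than $c_{s_-}$. The ratio $s_+/s_-$ tends to $2\ln2<1.39$ as $\eta\to0$.

**Remark 2.** Some lower bound on $q$ is unavoidable. If $q(n-d)<d$, there is a $u\ne0$ with $ND_i\Phi u=0$ for all $i\le q$. For these $i$, the difference $\|S_i\|^2-\|S_0\|^2$ equals $\|PD_i\hat\varepsilon\|^2/n\ge0$ along the whole line $\hat\theta+\mathbb Ru$. Up to tie-breaking, this line lies in the SPS region.

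**Proof of Theorem 3.** Theorem 2 controls one parameter at a time. We first give a tool that makes this control uniform in $\theta$, and then apply it to each part. Write $\gamma=\gamma_s$ and $h=1-\gamma>0$. By the definition of $\gamma_s$, the matrix
$$M\doteq N-\gamma I=hI-P$$
is $s$-locally PSD.

*Step i)* For fixed $x_1,\dots,x_r\in\mathbb R^n$ and $\alpha_i=(\alpha_{i,t})_t$, we have
$$\sum_jx_j^{\mathrm T}D_iMD_ix_j=\alpha_i^{\mathrm T}\Big(\sum_j\operatorname{diag}(x_j)M\operatorname{diag}(x_j)\Big)\alpha_i .$$
The matrix in parentheses is $s$-locally PSD. Let $X_i$ be the matrix of the form $x\mapsto x^{\mathrm T}D_iMD_ix$ in a fixed basis of a fixed subspace. Writing $Z$ as a sum of rank-one matrices, Theorem 2 gives
$$\mathbb P(\operatorname{tr}(ZX_i)<0)\le\eta/40\qquad\text{for every fixed }Z\succeq0. \tag{6}$$
The next lemma is proved in Appendix B.

**Lemma 2.** *Let $X_1,\dots,X_{m-1}$ be i.i.d. symmetric $r\times r$ matrices, and let $0<\mu\le\min\{a,1\}$. Call an index $i$ good for $Z$ if $-aI\preceq X_i\preceq I$ and $\operatorname{tr}(ZX_i)\ge0$. Let $q'\in[m-1]$ and $s$ satisfy*
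$$s\ge\max\{12,\ 2\ln(20m/q')\},\qquad q'\ge4as\ln(r)/\mu^2 .$$
*Suppose that, for every fixed $Z\succeq0$, index $1$ is good with probability at least $1-q'/(20m)$. Then, with probability at least $1-e^{-q'}$, every unit vector $x$ satisfies $x^{\mathrm T}X_ix\le-\mu$ for fewer than $q'$ indices.*

*Step ii)* For part (a), fix $y$. All the vectors $\varepsilon(\theta)$ lie in $\operatorname{range}(\Phi)+\mathbb R\hat\varepsilon$, which has dimension at most $d+1$. Give this space the Euclidean structure
$$\|x\|_*^2\doteq\|Px\|^2+h\|Nx\|^2 ,$$
and define $X_i$ using a basis that is orthonormal for it. Since $h\|x\|^2\le\|x\|_*^2$ and $-\gamma I\preceq M\preceq hI$, we always have $-(\gamma/h)I\preceq X_i\preceq I$.

By Theorem 2, $\|PD_i\hat\varepsilon\|^2\le h\|\hat\varepsilon\|^2$ with probability at least $1-\eta/40$. For $x$ in our space, $Nx$ is a multiple of $\hat\varepsilon$. On this event, therefore,
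$$\|PD_ix\|^2\le\big(\|Px\|+\sqrt h\,\|Nx\|\big)^2\le2\|x\|_*^2 ,$$
so $X_i\succeq-2I$. Considering the cases $h\ge1/3$ and $h<1/3$ shows that $\min\{2,\gamma/h\}\le3\gamma$. Together with (5) and (6), this verifies the hypotheses of Lemma 2 for
$$q'=q,\qquad a=3\gamma,\qquad\mu=\nu\gamma/3 .$$

Let $\theta\notin\mathcal E((1+\nu)c_s)$ and $x=\varepsilon(\theta)$. Put $U=\|Px\|^2$ and $V=h\|Nx\|^2$, so that $\gamma U>(1+\nu)V$. Every index with $\|PD_ix\|\ge\|Px\|$ satisfies
$$\frac{x^{\mathrm T}D_iMD_ix}{\|x\|_*^2}\le\frac{V-\gamma U}{U+V}\le-\frac{\nu\gamma}{1+\nu+\gamma}\le-\mu .$$
On the event of Lemma 2 there are fewer than $q$ such indices. By (2), $\theta\notin\mathcal C_{p,n}$. This proves (a).

*Step iii)* For part (b), let $\Pi_i$ be the orthogonal projection onto $\operatorname{range}(ND_iP)$. This is the projection of [6, Lemma 1], and its rank is at most $r_0\doteq\min\{d,n-d\}$. The matrix $P+\Pi_i$ projects onto $\operatorname{range}(P)+D_i\operatorname{range}(P)$. That space is invariant under $D_i$, so $P+\Pi_i$ commutes with $D_i$. Hence
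$$\|PD_i\varepsilon(\theta)\|^2+\|\Pi_iD_i\varepsilon(\theta)\|^2=\|P\varepsilon(\theta)\|^2+\|\Pi_iw\|^2 .$$
For an index as in (2), this yields $\|\Pi_iD_i\varepsilon(\theta)\|\le\|\Pi_iw\|$. At $\theta=\hat\theta$, it yields $\|\Pi_iD_i\hat\varepsilon\|\le\|\Pi_iw\|$. With $v\doteq P\varepsilon(\theta)=\varepsilon(\theta)-\hat\varepsilon$, every index in (2) therefore satisfies
$$\|ND_iv\|=\|\Pi_iD_iv\|\le2\|\Pi_iw\|. \tag{7}$$

*Step iv)* Let $g$ be an independent standard Gaussian vector. Subgaussianity gives
$$\mathbb E\,e^{\|\Pi_iw\|^2/(4\sigma^2)}=\mathbb E\,e^{g^{\mathrm T}\Pi_iw/(\sqrt2\sigma)}\le\mathbb E\,e^{\|\Pi_ig\|^2/4}\le2^{r_0/2}.$$
So $\|\Pi_iw\|^2$ exceeds $B\doteq2\sigma^2\big(r_0+2\ln\frac2{\eta\delta}\big)$ with probability at most $\eta\delta/2$. By Markov's inequality, with probability at least $1-\delta$ this happens for fewer than $q/2$ indices. By (2) and (7), every $\theta\in\mathcal C_{p,n}$ then has at least $\lceil q/2\rceil$ indices with $\|ND_iv\|^2\le4B$.

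Apply Lemma 2 on $\operatorname{range}(\Phi)$ with the usual norm and with $q'=\lceil q/2\rceil$, $a=\gamma$ and $\mu=\gamma/2$. Its hypotheses again follow from (5) and (6). With probability at least $1-e^{-q/2}$, simultaneously for all $v$, any $q'$ indices include one with $\|ND_iv\|^2\ge\gamma\|v\|^2/2$. On both events, $\|v\|^2\le8B/\gamma$, which is (b). ∎

### 4.3 The Optimal Sample Size

**Theorem 5.** *Let $\eta\le0.05$ and $\ell\le d$, and put*
$$\Lambda\doteq\ell\Big(1+\frac{\ln(d/\ell)}{\ln L}\Big).$$

*(a) Let $L\ge2$. If some regressors admit an $L$-accurate distribution-free method, then $n\ge d+\Lambda/54$.*

*(b) Let $L\ge120^2$ and $n=d+\lceil160\Lambda\rceil$. Draw the regressors independently from the standard Gaussian distribution. With probability at least $1-\eta$ they satisfy $\gamma_{s_+}\ge(n-d)/(n\sqrt L)$, and SPS is $L$-accurate for every $q$ satisfying (5) with $\nu=1$.*

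For a fixed $L\ge120^2$, the sample complexity is therefore $d+\Theta(\ell\ln(ed/\ell))$. At a fixed confidence this is $d+\Theta(\ln d)$. If the noise is known to be i.i.d. Gaussian, the $F$-ellipsoid needs only $d+O(\ell)$ samples. The price of being distribution-free is thus logarithmic in $d$.

The constants have not been optimized. Example 3 shows that slightly more samples already bring the SPS radius arbitrarily close to the Gaussian one.

**Proof of Theorem 5.** We first show that validity and accuracy force $\operatorname{range}(\Phi)$ to have the null space property known from sparse recovery. The packing argument of [16, 17] then bounds its codimension $k\doteq n-d$. The last step proves (b).

*Step i)* In the proof of (a), let $s$ be the largest even integer not exceeding $\ell+\ln0.49$. Since $\ell\ge\ln20$, we have $s\ge2$ and $\ell/3\le s\le\ell$. The following lemma, with this $s$, is proved in Appendix C.

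**Lemma 3.** *Suppose that a distribution-free method has diameter at most $\Delta$ with probability at least $3/4$, when $\theta^*=0$ and the noise terms are independent $\mathcal N(0,\sigma_t^2)$. Let $v=x+z\in\operatorname{range}(\Phi)$, where $x$ is $s$-sparse and $\sum_tz_t^2/\sigma_t^2\le s/4$, with $0/0=0$. Then $\|v\|\le\Delta$.*

We claim that every $v\in\operatorname{range}(\Phi)$ and every $s$-sparse $x$ satisfy
$$\sqrt s\,\|v\|\le2L\,\|v-x\|_1. \tag{8}$$
Put $z=v-x$. If $z=0$, Lemma 3 applies to all multiples of $v$, so $v=0$. Otherwise, rescale $v$ and $x$ so that $\|z\|_1^2=ns/4$, and take $\sigma_t^2=n|z_t|/\|z\|_1$. These variances average to one, and $\sum_tz_t^2/\sigma_t^2=s/4$. Hence $\|v\|\le L\sqrt d\le L\sqrt n$, which is (8).

*Step ii)* If $x$ has support $T$ with $|T|\le s$, then (8) gives
$$\|x\|_1\le\|x-v\|_1+\|v_T\|_1\le(1+2L)\|x-v\|_1\qquad\text{for all }v\in\operatorname{range}(\Phi).$$
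Equip the $k$-dimensional space $\mathbb R^n/\operatorname{range}(\Phi)$ with the quotient of the norm $\|\cdot\|_1$. The image of an $s$-sparse $x$ has norm at least $\|x\|_1/(1+2L)$. In particular, an $s$-dimensional coordinate subspace is mapped injectively, so $k\ge s\ge\ell/3$.

We use a standard fact [17, Lemma 2.3]: for $j<n$, there are at least $(n/(4j))^{j/2}$ subsets of $[n]$ of size $j$ whose pairwise intersections have fewer than $j/2$ elements. Take $j=s/2$, and divide the indicator vectors of these sets by $j$. The differences of these vectors are $s$-sparse and have $\|\cdot\|_1>1$. Their images thus lie in the unit ball and are more than $1/(1+2L)$ apart. Comparing volumes gives
$$\Big(\frac n{2s}\Big)^{s/4}\le(3+4L)^k\le L^{4k}.$$
Therefore $\ell\ln(d/(2\ell))/\ln L\le48k$, and $\Lambda\le2\ell+48k\le54k$. This proves (a).

*Step iii)* For (b), we use the following estimates, proved in Appendix D.

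**Lemma 4.** *Let the regressors be i.i.d. standard Gaussian, let $k=n-d$, and let $1\le s\le n$.*

*(a) Let $0<b\le1/120$ and $k\ge12s+4s\ln(n/s)/\ln(1/b)$. With probability at least $1-2b^s$, all $s$-sparse unit vectors satisfy*
$$\frac{bk}n\le\|Nx\|^2\le\frac{2k}{bn}.$$

*(b) There is an absolute constant $C$ with the following property. If $0<\nu\le1$ and $\min\{d,k\}\ge C\nu^{-2}s\ln(en/s)$, then $c_s\le(1+\nu)d/k$ with probability at least $1-e^{-s}$.*

Now let $s=s_+$ and $b=L^{-1/2}$. For $\ell\ge\ln20$ we have $\ell\le s\le8\ell$. Also $\Lambda\le d$, so $n\le161d$ and $n/s\le Ld/\ell$. It follows that
$$12s+\frac{8s\ln(n/s)}{\ln L}\le20s+\frac{8s\ln(d/\ell)}{\ln L}\le160\Lambda\le k .$$
Thus Lemma 4(a) applies, with failure probability $2b^s\le\eta$.

Fix regressors satisfying its conclusion. Then $\gamma_s\ge bk/n$, so $c_s\le n/(bk)$. Moreover,
$$\mathbb E\|\hat\varepsilon\|^2=\sum_tN_{tt}\,\mathbb EW_t^2\le2k\sigma^2/b .$$
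Markov's inequality gives $\|\hat\varepsilon\|^2\le10k\sigma^2/b$ with probability at least $0.8$. Theorem 3(a) gives $\mathcal C_{p,n}\subseteq\mathcal E(2c_s)$ with probability at least $0.95$. On both events,
$$(\operatorname{diam}\mathcal C_{p,n})^2\le8c_s\|\hat\varepsilon\|^2\le80Ln\sigma^2\le L^2d\sigma^2,$$
because $80\cdot161\le L$. ∎

**Remark 3.** The lower bound is nearly unchanged if accuracy is required only for i.i.d. $\mathcal N(0,1)$ noise. Take $s$ as in Step i). Lemma 3, with $\sigma_t=1$ and $v=Px$, gives $c_s\le4L^2d/s$ after rescaling. Hence $\gamma_s\ge s/(5L^2n)$ and $k\ge s$.

At least $n/2$ indices satisfy $N_{tt}\le2k/n$. Choose the subsets of Step ii) among them. By averaging, each indicator vector can be given signs so that its image under $N$ has squared norm at most $sk/n$. The squared distances between these images exceed $s\gamma_s/2$. Comparing volumes gives
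$$k\ln\big(8L\sqrt{k/s}\,\big)\ge\frac s4\ln\frac n{4s}.$$
For fixed $p$ and $L$, this still forces $n-d=\Omega(\ln d/\ln\ln d)$.

## 5 Examples

We evaluate the bounds for three families of regressors, always assuming (5).

**Example 1 (bounded coherence).** Two of the assumptions in [6] are $P_{tt}\le\kappa dn^{-\rho}$ and $\lambda_{\min}(R)\ge n\lambda_0$. The first gives $1-\gamma_s\le s\kappa dn^{-\rho}$. Once $n^\rho\ge2s_+\kappa d$, Theorem 3(b) therefore bounds the Euclidean diameter by
$$8\sqrt2\,\sigma\left(\frac{d+2\ln(2/(\eta\delta))}{n\lambda_0}\right)^{1/2}.$$
At fixed confidence, the required value of $n^\rho$ is of order $\kappa d$. It is of order $\kappa d^2\ln d$ in [6] and $\kappa d\ln d$ in [8]. Those results, however, also allow small $q$.

**Example 2 (repeated measurements).** Suppose each of the $d$ parameters is measured directly $r$ times, so that $n=rd$. By (1), $\gamma_s=1-s/r$ for $s\le r$. Theorem 3 applies as soon as $r>s_+$. If $r\le s_-$, Theorem 4 excludes every finite $c$ for every method. These regressors thus need order $d\ell$ samples, although their coherence is the smallest possible. Comparison with Theorem 5(b) shows that coherence does not determine the sample complexity.

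**Example 3 (Gaussian regressors).** Fix $p$, and let $\min\{d,n-d\}/\ln n\to\infty$. Apply Lemma 4(b) with $s\to\infty$ and $\nu\to0$ slowly, and note that $c_s$ is nondecreasing in $s$. Theorem 3(a) then gives
$$\mathcal C_{p,n}\subseteq\mathcal E\Big((1+o(1))\frac d{n-d}\Big)$$
with probability tending to one, whatever the noise is. In this regime the $F$-quantile tends to one. So SPS lies within a $(1+o(1))$-dilation of the $F$-ellipsoid, even for $n=d+\lceil\ln^2d\,\rceil$.

## 6 Conclusion

We have shown that, under symmetric noise, the critical values of quadratic statistics are controlled by their values on sparse vectors. This identifies $\gamma_s$ as the excitation measure that governs the worst-case size of distribution-free regions. It also gives the sample complexity $d+\Theta(\ell\ln(ed/\ell))$, which SPS attains.

The upper bounds concern the SPS region itself, with exogenous regressors and with $q$ as in (5). They do not cover the outer ellipsoid of [3] or systems with feedback. Extending the analysis to feedback, and finding the exact order of $q$ needed for given regressors, are natural next steps.

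## Appendix A: Proof of Lemma 1

Adding a small positive multiple of $I$ to $M'$ preserves the hypotheses. We may therefore assume that $x^{\mathrm T}M'x>0$ for all nonzero $s$-sparse $x$. The matrix $M'$ has a negative eigenvalue, so $s<n$.

Let $f$ be a real-rooted polynomial with $f(0)>0$ that has a positive root. Denote its smallest positive root by $u_f$, and define
$$\Psi(f)\doteq\max_{0\le u<u_f}\frac{uf'(u)}{f(u)}\ \ge0 .$$
The maximum exists because the ratio tends to $-\infty$ as $u\uparrow u_f$. This ratio is a variant of the barrier function of [18].

Consider
$$F(u)\doteq\det(I+uM')=\sum_{T\subseteq[n]}u^{|T|}\det M'_{TT}.$$
As observed in [14], local positivity controls the low-order coefficients. Here it gives $F^{(j)}(0)>0$ for $0\le j\le s$.

For $0\le u<u_F$, the matrix $I+uM'$ is positive definite. Completing the square gives
$$\|\zeta-g\|^2+u\,\zeta^{\mathrm T}M'\zeta\ge g^{\mathrm T}\big(I-(I+uM')^{-1}\big)g .$$
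The right-hand side has expectation $\operatorname{tr}\big(I-(I+uM')^{-1}\big)=uF'(u)/F(u)$. Hence $\mathbb E\|\zeta-g\|^2\ge\Psi(F)$.

We claim that, for every $f$ as above with $f'(0)>0$ and $f''(0)>0$, the quantity $\Psi(f')$ is defined and
$$\big(1+\sqrt{\Psi(f)}\big)^2\ge\big(1+\sqrt{\Psi(f')}\big)^2+1. \tag{9}$$
Applying (9) to $F,F',\dots,F^{(s-2)}$ gives $(1+\sqrt{\Psi(F)})^2\ge s$, which proves the lemma. For $s=1$ there is nothing to prove.

It remains to prove (9). The derivative $f'$ is real-rooted. Since $f$ increases at $0$ and vanishes at $u_f$, the derivative has a root in $(0,u_f)$. So $\Psi(f')$ is defined and $u_{f'}<u_f$. Since $f''(0)>0$, the value $v\doteq\Psi(f')$ is positive. Let $u\in(0,u_{f'})$ attain it.

Write $f(t)=f(0)\prod_i(1+t\lambda_i)$, and set
$$x_i\doteq\frac{u\lambda_i}{1+u\lambda_i},\qquad a\doteq\sum_ix_i,\qquad b\doteq\Big(\sum_ix_i^2\Big)^{1/2}.$$
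Then $a=uf'(u)/f(u)>0$ and $a^2-b^2=u^2f''(u)/f(u)$. Consequently
$$v=\frac{a^2-b^2}a,\qquad a>b>0 .$$

If $a<b^2$, then $\Psi(f)\ge a>v+1$, and (9) follows.

If $a\ge b^2$, put
$$S\doteq\frac{(a+b)(1+b)}b,\qquad z\doteq1-\frac1{\sqrt S},\qquad r\doteq\frac{z(1+b)}b .$$
We have $S\ge(1+b)^2$, and hence $r\ge1$. Also $1-(r-1)b=(1+b)(1-z)>0$. Since $x_i\ge-b$, all the numbers
$$1+ru\lambda_i=(1+u\lambda_i)\big(1+(r-1)x_i\big)$$
are positive, so $ru<u_f$. Evaluating the ratio at $ru$ gives
$$
\begin{aligned}
\Psi(f)&\ge r\sum_i\frac{x_i}{1+(r-1)x_i}=r\Big(a-\sum_i\frac{(r-1)x_i^2}{1+(r-1)x_i}\Big)\\
&\ge r\Big(a-\frac{(r-1)b^2}{1-(r-1)b}\Big)=r(a+b)-\frac{rb}{1-(r-1)b}\\
&=zS-\frac z{1-z}=(\sqrt S-1)^2 .
\end{aligned}
$$
Finally, the inequality of arithmetic and geometric means gives
$$S-v-2=\frac{a-b}b+\frac{b(a+b)}a\ge2\sqrt v .$$
Thus $(1+\sqrt{\Psi(f)})^2\ge S\ge(1+\sqrt v)^2+1$, which is (9). ∎

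## Appendix B: Proof of Lemma 2

We combine matrix multiplicative weights [19] with sample compression [20]. A similar logarithmic dependence on the dimension appears in [21]. Put $\tau\doteq\mu/(2a)$ and $K\doteq\lfloor4a\ln(r)/\mu^2\rfloor$, so that $K\le q'/s$.

Suppose that a unit vector $x$ satisfies $x^{\mathrm T}X_ix\le-\mu$ for all $i$ in a set $\mathcal I$ of size $q'$. Start from $H_0=0$, and write $Z_j\doteq e^{-\tau H_j}$. As long as some $i\in\mathcal I$ is good for $Z_j$, set $H_{j+1}\doteq H_j+X_i$. Indices may be repeated.

For $z\in[-a,1]$, we have $-\tau z\le1$ and $z^2\le(1-a)z+a$. Hence
$$e^{-\tau z}\le1-\tau z+\tau^2z^2\le1+a\tau^2-\tau\big(1-\tau(1-a)\big)z .$$
Here $1-\tau(1-a)>0$, because $\tau\le1/2$. The Golden–Thompson inequality and the goodness of $i$ give
$$\operatorname{tr}Z_{j+1}\le\operatorname{tr}\big(Z_je^{-\tau X_i}\big)\le(1+a\tau^2)\operatorname{tr}Z_j .$$
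On the other hand, $x^{\mathrm T}H_jx\le-j\mu$. Therefore
$$e^{j\tau\mu}\le\operatorname{tr}Z_j\le re^{ja\tau^2},$$
which forces $j\le K$. So there is a multiset $J$ of at most $K$ elements of $\mathcal I$ such that no $i\in\mathcal I$ is good for $\exp(-\tau\sum_{j\in J}X_j)$.

For fixed $\mathcal I$ and $J$, condition on the matrices indexed by $J$. At least $q'-K$ indices of $\mathcal I$ lie outside $J$. By independence, the event just described has probability at most $(q'/(20m))^{q'-K}$.

There are at most $(em/q')^{q'}$ choices of $\mathcal I$. For each of them, the number of choices of $J$ is
$$\binom{q'+K}K\le\Big(1+\frac1s\Big)^{q'}(1+s)^K\le e^{0.3q'},$$
where we used $K\le q'/s$ and $s\ge12$. Also $(20m/q')^K\le e^{sK/2}\le e^{q'/2}$. The union bound is therefore at most $(e^{1.8}/20)^{q'}\le e^{-q'}$. ∎

## Appendix C: Proof of Lemma 3

Suppose $\|v\|>\Delta$, and write $v=\Phi\theta_1$. Let $f(y)$ be the probability, over the randomization of the method, that $\theta_1\notin\mathcal C(y)$. Let $G$ have independent $\mathcal N(0,\sigma_t^2)$ entries.

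A region that contains $0$ and has diameter at most $\Delta$ excludes $\theta_1$. Hence $\mathbb Ef(G)\ge3/4-\eta\ge0.7$.

The density of the law of $G$ with respect to the law of $G+z$ has second moment $\exp(\sum_tz_t^2/\sigma_t^2)\le e^{s/4}$. Since $f^2\le f$, the Cauchy–Schwarz inequality gives
$$\mathbb Ef(G+z)\ge0.49\,e^{-s/4}.$$

Now take $\theta^*=\theta_1$ and $w=G+Dx$, where $D$ is an independent diagonal matrix of uniform signs. This noise satisfies A1. With probability at least $2^{-s}$ we have $Dx=-x$, and then $y=G+z$. Since the method is distribution-free,
$$\eta\ge0.49\cdot2^{-s}e^{-s/4}>0.49\,e^{-s}\ge\eta ,$$
where the last inequality follows from the choice of $s$. This is a contradiction. ∎

## Appendix D: Proof of Lemma 4

We use the net argument of [22]. Both $P$ and $N$ project onto uniformly distributed subspaces. Let $\Pi$ be such a projection, of rank $r$ with $0<r<n$. For a fixed unit vector $x$, put $V=(n/r)\|\Pi x\|^2$. By [23, Lemma 2.2],
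$$\mathbb P(V\le\beta)\le(\beta e^{1-\beta})^{r/2}\quad(0<\beta<1),\qquad\mathbb P(V\ge\beta)\le(\beta e^{1-\beta})^{r/2}\quad(\beta>1). \tag{10}$$

*(a)* Take a $(b/2)$-net of the unit sphere in each $s$-dimensional coordinate subspace. Altogether we need at most $(en/s)^s(6/b)^s\le(n/s)^sb^{-2s}$ points.

For $\beta=4b$ and for $\beta=1/b$, we have $\beta e^{1-\beta}\le4eb\le\sqrt b$. By (10), all net points satisfy $4b\le(n/k)\|Nx\|^2\le1/b$, except with probability at most
$$2(n/s)^s\,b^{k/4-2s}\le2b^s .$$

On this event, let $U$ be the maximum of $\sqrt{n/k}\,\|Nx\|$ over $s$-sparse unit vectors. Approximation by net points gives $U\le b^{-1/2}+bU/2$, so $U\le\sqrt{2/b}$. The corresponding minimum is at least $2\sqrt b-bU/2\ge\sqrt b$.

*(b)* Use $1/4$-nets, with at most $(9en/s)^s$ points altogether. By (10),
$$\mathbb P(|V-1|\ge\nu/6)\le2e^{-r\nu^2/288}.$$
For a large enough $C$, with probability at least $1-e^{-s}$, we thus have $|V-1|\le\nu/6$ at all net points, for both $P$ and $N$.

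The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net. So $|V-1|\le\nu/3$ for all $s$-sparse unit vectors, and
$$c_s\le\frac{1+\nu/3}{1-\nu/3}\cdot\frac dk\le(1+\nu)\frac dk .\qquad∎$$
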